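# On the Sample Complexity of Identifying Controlled World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) proved that action-conditioned latent prediction identifies a linear Gaussian world from nonlinear observations, given unlimited data, a spectral margin, and conditional action excitation $\rho>0$. When the state is observed, order $1/\rho$ transitions suffice. We show that no finite-sample version of their theorem can keep this cost beyond two latent dimensions, and we determine the true cost up to logarithms. For a bi-Lipschitz observation map and $d$ latent dimensions, $\rho^{-\max\{1,(d+2)/4\}}$ independent transitions are necessary and sufficient. With fewer, no method can decide whether the action has any effect. This holds even when the policy is known, the spectral margin is constant, and the observation map is a smooth diffeomorphism close to the identity. Under a rank condition, trajectories reduce the cost to $\rho^{-\max\{1,2d/(d+2)\}}$, and no trajectory length reduces it further.

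## 1 Introduction

A controlled world model has to learn a coordinate system for the state and the response of that state to actions. Zhang et al. (2026) attach one margin to each task. A spectral margin $\gamma_{\rm rep}$ makes the true state the best representation, and an excitation margin $\rho_{\rm tr}$ separates the effect of the action from that of the state. They also show that on-policy error can grow by a factor $1/\rho_{\rm tr}$ under counterfactual actions. Their results concern the population objective, and they leave finite samples open.

Weak excitation is common. In expert demonstrations, standardized conditional action variances of 0.019 to 0.066 have been reported (A²-JEPA 2026). With observed states, least squares needs order $1/\rho_{\rm tr}$ transitions. The representation alone can be learned from a number of transitions that does not depend on $\rho_{\rm tr}$ (Lemma 3). One might therefore expect the joint problem to cost the sum of the two.

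It costs polynomially more. On a single transition, a fine distortion of the observation map looks like measurement noise. The policy responds to the true state, so the action carries information about this noise and helps predict the next observation. This can imitate or cancel a causal effect. Telling the two apart requires observations that nearly coincide, and these are rare in high dimension.

The table gives the number of transitions needed at excitation $\rho$, up to logarithmic factors.

| Data | $d\le 2$ | $d\ge 3$ |
|---|---|---|
| Observed states (classical) | $\rho^{-1}$ | $\rho^{-1}$ |
| Nonlinear observations, trajectories | $\rho^{-1}$ | $\rho^{-2d/(d+2)}$ |
| Nonlinear observations, independent transitions | $\rho^{-1}$ | $\rho^{-(d+2)/4}$ |

Our contributions are the following.

- We prove the lower bound for independent transitions, against all learners. Its exponent grows linearly in $d$ for every fixed order of smoothness of the observation map.
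- We give an estimator that attains this exponent for bi-Lipschitz maps.
- We prove matching bounds for trajectories. The lower bound covers even one long trajectory.

## 2 Related Work

**Identifiability of latent world models.** Klindt, LeCun, and Balestriero (2026) identify Gaussian latent states from passive pairs, and Zhang et al. (2026) add actions. Liu, Huang, and Shi (2026) use action variation to identify individual causal factors. You et al. (2026) explain why data-averaged error does not control planning. These statements concern population laws or losses. We ask how much data any method needs.

**Learning linear systems.** Perturbing $(A,B)$ while fixing the closed-loop matrix is a standard source of lower bounds with observed states (Simchowitz and Foster 2020). It gives the first row of the table. Mhammedi et al. (2020) learn a linear regulator from nonlinear observations, with a learner that injects its own exploration noise. Our learner sees only logged actions.

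**Semiparametric estimation.** Gaussian measurement error can make a linear relation unidentifiable (Reiersøl 1950). Random local perturbations that show up only at nearby samples underlie the lower bounds of Robins et al. (2009) and Shen et al. (2020). The latter also disguise a rough function as Gaussian noise. We use these ideas, but those constructions perturb regression functions freely. Here one map determines the observation density, the mean action, the mean successor, and the coordinates of the successor. Keeping all four consistent is the main step in Theorem 1.

Our estimators adapt differencing (Yatchew 1997), instruments from subspace identification (Van Overschee and De Moor 1996), and the Gaussian covariance identity of Bussgang (1952). To our knowledge, the last two rows of the table are new.

## 3 Method

### 3.1 Problem Formulation

**World and behavior distribution.** We use the model of Zhang et al. (2026):
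$$
x_t=g(z_t),\qquad a_t=Kz_t+\eta_t,\qquad z_{t+1}=Az_t+Ba_t+\xi_t .
$$
The state is stationary with law $\mathcal N(0,I_d)$. The noises $\eta_t\sim\mathcal N(0,S)$ and $\xi_t$ are centered Gaussian. They are independent of each other, across time, and of the initial state. Write
$$
M=A+BK,\qquad R=MM^\top+BSB^\top ,
$$
so that $\operatorname{Cov}(\xi_t)=I-R$. The two margins are
$$
\gamma_{\rm rep}=\lambda_{\min}(R)-\lambda_{\max}(R)^2,\qquad \rho_{\rm tr}=\lambda_{\min}(S).
$$

Fix $d$, the action dimension $m$, the observation dimension $d_x\ge d$, a constant $\Lambda\ge2^{d+3}$, and an accuracy $\varepsilon\in(0,1/4)$. Let $\mathcal W(\rho)$ be the set of worlds satisfying the following assumptions.

**Assumption 1 (Margins).** We have $\gamma_{\rm rep}\ge1/\Lambda$ and $\rho_{\rm tr}\ge\rho$. The matrices $A,B,K,S$ have operator norm at most $\Lambda$.

**Assumption 2 (Regular observations).** We have $|g(0)|\le\Lambda$ and $\Lambda^{-1}|z-\tilde z|\le|g(z)-g(\tilde z)|\le\Lambda|z-\tilde z|$.

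**Assumption 3 (Rank condition).** Put $a_-=(a_{-1},\dots,a_{-d})$ and $a_+=(a_1,\dots,a_d)$. The $dm\times d$ matrices $\operatorname{Cov}(a_-,z_0)$ and
$$
\mathcal K=\operatorname{Cov}(a_+,z_1)=(K;KM;\dots;KM^{d-1})
$$
have least singular value at least $1/\Lambda$.

Only the trajectory estimator uses Assumption 3. All our hard instances satisfy it.

**Learner.** The learner receives $n$ transitions, arranged in independent stationary trajectories of $T$ steps. For $T=1$ these are independent triples $(x,a,x')$, the input of the one-step predictive objective. It returns $(\hat h,\hat A,\hat B)$, and succeeds if some orthogonal $Q$ satisfies
$$
\big(\mathbb E|\hat h(g(z))-Qz|^2\big)^{1/2}+\|\hat A-QAQ^\top\|+\|\hat B-QB\|\le\varepsilon .
$$
Let $n_T(\rho)$ be the least $n$ for which some learner succeeds with probability at least $0.9$ in every world of $\mathcal W(\rho)$.

Throughout, $\rho$ is sufficiently small and $L=\log(1/\rho)$. Constants $c,C$ may depend on the fixed parameters, but never on $\rho$ or $n$.

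### 3.2 A Lower Bound for Independent Transitions

Call two priors on $\mathcal W(\rho)$ a *hard pair* if the following hold.

- All their worlds share one policy $(K,S)$ and have $\gamma_{\rm rep}\ge1/6$.
- Each $g$ is a smooth diffeomorphism of $\mathbb R^d\subseteq\mathbb R^{d_x}$ with $\|\nabla g-I\|\le1/10$.
- Under one prior $B=0$, and under the other $\|B\|\ge1/2$.
- The two laws of the data are within $1/10$ in total variation.

A successful learner would separate the priors by comparing $\|\hat B\|$ with $1/4$. A hard pair therefore rules out success.

**Theorem 1 (Cost of weak excitation).** *Let $\beta\ge1$ be a fixed integer and $d>2\beta$. There is a hard pair for $n$ independent transitions whenever*
$$
n\le c\,\rho^{-\frac12-\frac d{4\beta}}\,L^{-1-\frac d{4\beta}} .
$$
*In this pair, all derivatives of $g-\mathrm{id}$ of orders $1,\dots,\beta$ are bounded by $1/10$. In particular, for $d\ge3$,*
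$$
n_1(\rho)\ge c\,\rho^{-(d+2)/4}L^{-(d+4)/4}.
$$

The bound applies to every architecture, regularizer, and training objective.

**Proof sketch.** Take $\beta=1$ and distort the observations at a scale near $\sqrt\rho$. We choose two systems for which a single transition has almost exactly the same law. Nearby observations could still expose the distortion through their density or their actions. To prevent this, we build the two distortions from one random potential $\psi$, using the maps $y+\partial_3\psi\,e_2$ and $y+\partial_2\psi\,e_3$. They have the same Jacobian determinant and the same first coordinate. Each of the roughly $n^2\rho^{d/2}$ nearby pairs then carries information of order only $\rho$. Appendix A gives the proof.

### 3.3 A Matching Estimator

**Theorem 2 (Identification from nearby pairs).** *For every $d\ge1$,*
$$
n_1(\rho)\le C\rho^{-\max\{1,(d+2)/4\}} .
$$
*Assumption 3 is not needed.*

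**Proof sketch.** First learn an encoder to a small constant accuracy. Then pair transitions whose current observations are much closer than $\sqrt\rho$. Within a pair, the action difference is mostly exploration noise. Regressing differences of encoded successors on action differences recovers $B$ from order $1/\rho$ pairs. Appendix B gives the proof.

### 3.4 Identification from Trajectories

**Theorem 3 (Cost with trajectories).**

*(a) For every $T$, there is a hard pair whenever $n\le c/\rho$. If $d\ge3$, there is also one whenever*
$$
n\le c\,\rho^{-2d/(d+2)}L^{-3}.
$$
*The constant $c$ does not depend on $T$.*

*(b) For each fixed $T\ge2d+1$,*
$$
n_T(\rho)\le C\rho^{-\max\{1,\,2d/(d+2)\}} .
$$

The two exponents differ by
$$
\frac{d+2}4-\frac{2d}{d+2}=\frac{(d-2)^2}{4(d+2)} .
$$
Thus, for every $d\ge3$, trajectories are polynomially better than independent transitions and polynomially worse than observed states.

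**Proof sketch.** For (a), moving each state by order $\rho$ erases the evidence for an action effect. A random multiscale observation map hides these moves, at a cost proportional to their squared size relative to nearest-neighbor distances. The total cost is about $\rho^2n^{1+2/d}$. For (b), we form linear combinations of past and future actions that are uncorrelated with the current state. By Gaussianity they are independent of every function of that state, including the error of a nearest-neighbor estimate of the policy. Appendix C gives the proof.

The lower bounds also cover nonlinear predictors, evaluated on the counterfactual actions of Zhang et al. (2026).

**Corollary 1 (Counterfactual error).** *Let $a_{\rm cf}=Kz+\zeta$, where $\zeta\sim\mathcal N(0,I_m)$ is independent of $z$. At the sample sizes of Theorem 1 or Theorem 3(a), every learner of an encoder $\hat h$ and a predictor $\hat F$ has a world in which, with probability at least $0.4$,*
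$$
\min_{Q\in O(d)}\mathbb E\big|\hat F(\hat h(g(z)),a_{\rm cf})-Q(Az+Ba_{\rm cf})\big|^2\ge c .
$$

## 4 Conclusion

Representation and transition identifiability are governed by separate margins, but their statistical costs are coupled. The coupling begins in dimension three. The experiments of Zhang et al. (2026) use $d=2$, the largest dimension in which the three exponents agree.

Our results are worst-case statements at fixed accuracy, with constants that depend on the dimension. Logarithmic gaps remain for $d\ge3$. We have not determined the exact exponents for smoothness $\beta\ge2$, or for trajectories without Assumption 3.

## A Proof of Theorem 1

For all lower bounds we may take $m=1$ and $d_x=d$. Extra action coordinates can be independent standard normals with no effect, and extra observation coordinates can be zero.

Let $\Pi$ be the cyclic shift of the $d$ coordinates. Every hard world will satisfy
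$$
K=e_1^\top,\qquad S=\rho,\qquad M=\tfrac12\Pi+O(\rho),\qquad |B|\le1,\qquad A=M-BK. \tag{1}
$$
Then $R=\frac14I+O(\rho)$, so $I-R\succ0$ and $\gamma_{\rm rep}=\frac3{16}+O(\rho)$. Up to $O(\rho)$, the rows of each matrix in Assumption 3 are distinct coordinate vectors multiplied by numbers at least $2^{-d}$. Hence Assumptions 1 and 3 hold.

**Lemma 1 (Mixtures with rare collisions).** *Let $p_\omega,q_\omega$ be positive probability densities indexed by a random $\omega$. Let $\sim$ be a symmetric relation on the sample space, let $\Omega$ be a subset of that space, and let $\delta,\kappa\in(0,1)$. Suppose that:*

1. *If no point of a finite set $X$ is related to a point of a finite set $X'$, then the values of $(p_\omega,q_\omega)$ on $X$ are independent of those on $X'$.*
2. *For all $\omega$ and $o$, both densities give mass at most $\kappa$ to $\{\tilde o:\tilde o\sim o\}$ and at most $\delta\kappa$ to $\Omega^c$.*
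3. *For all $\omega$, $|\log(p_\omega/q_\omega)|\le\delta$ on $\Omega$.*
4. *$\int_\Omega|\mathbb Ep_\omega-\mathbb Eq_\omega|\le\delta\kappa$.*

*If $n\kappa\le1/6$, then*
$$
\mathrm{TV}(\mathbb Ep_\omega^{\otimes n},\mathbb Eq_\omega^{\otimes n})\le5n\delta\sqrt\kappa .
$$

*Proof.* For $I\subseteq[n]$ of size $k$, put $p_I=\mathbb E\prod_{i\in I}p_\omega(o_i)$. Define $q_I$ likewise, and let $\lambda_I=\log(p_I/q_I)$. On $\Omega^I$ we have $|\lambda_I|\le k\delta$.

The relation $\sim$ defines a graph on the sample. By condition 1, $p_{[n]}$ and $q_{[n]}$ factor over its connected components. Summing over possible components and integrating out the other points gives
$$
\mathcal J:=\int_{\Omega^n}(p_{[n]}-q_{[n]})\lambda_{[n]}
=\sum_{I\ne\emptyset}\int_{\Omega^I}\mathbf 1\{I\text{ connected}\}\,\lambda_I\,(p_I\alpha_I-q_I\alpha'_I).
$$
Here $\alpha_I=\mathbb E[p_\omega(\Omega\setminus N_I)^{n-k}]$, where $N_I$ is the set of points related to some $o_i$ with $i\in I$. The factor $\alpha_I'$ uses $q_\omega$ instead. Conditions 2 and 3 give
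$$
|\alpha_I-\alpha_I'|\le n(\delta\kappa+k\delta\kappa)\le k\delta .
$$
The integrand is therefore at most
$$
|\lambda_I|\big(|p_I-q_I|+k\delta\min(p_I,q_I)\big).
$$
Now use $|\lambda_I|\min(p_I,q_I)\le|p_I-q_I|\le|\lambda_I|\max(p_I,q_I)$. For $k=1$ the integrand is at most $2\delta|p_I-q_I|$. For $k\ge2$ it is at most $2k^2\delta^2(p_I+q_I)$.

Given $\omega$, a union bound over spanning trees shows that $k$ points are connected with probability at most $k^{k-2}\kappa^{k-1}$. Since $\binom nk k^k\le(en)^k$,
$$
\mathcal J\le2n\delta^2\kappa+\frac{4\delta^2}{\kappa}\sum_{k\ge2}(en\kappa)^k\le62\,n^2\delta^2\kappa .
$$
Finally, $(p-q)\log(p/q)\ge2(p-q)^2/(p+q)$. By Cauchy–Schwarz, the total variation is at most $n\delta\kappa+\frac12\sqrt{\mathcal J}$. ∎

**Lemma 2 (A local field with a standard Gaussian gradient).** *There are a smooth function $b$ supported in $[-2,2]$ and a number $v>0$ with the following property. If the $\omega_j$ are independent standard normals and*
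$$
\psi(y)=v^{-1}\sum_{j\in\mathbb Z^d}\omega_j\prod_{l=1}^db(y_l-j_l),
$$
*then at each $y$ the variables $\partial_2\psi$, $\partial_3\psi$, $\partial_2\partial_3\psi$ are independent centered Gaussians. The first two have variance one.*

*Proof.* Let $\chi(t)=\exp(-1/(4-t^2))$ on $(-2,2)$, and $\chi=0$ elsewhere. Normalize $(\chi(t-j))_{j\in\mathbb Z}$ to a unit vector. This gives a smooth curve. Its speed never vanishes, because at least three entries are positive and $\chi'/\chi$ is strictly decreasing.

Reparametrize the curve to constant speed $v$ by a diffeomorphism that fixes the integers and commutes with integer shifts. Its coordinates become $b(t-j)$, with
$$
\sum_jb(t-j)^2=1,\qquad\sum_jb(t-j)b'(t-j)=0,\qquad\sum_jb'(t-j)^2=v^2 .
$$
Each required covariance is $v^{-2}$ times a product of these sums. ∎

*Proof of Theorem 1.* We index the two hypotheses by $i\in\{2,3\}$.

**Step 1: The systems.** Let $\tau^2=\rho/(1+\rho)$. Let $D_i$ be the identity matrix with its $i$th column replaced by $\sqrt{1-\tau^2}\,(e_i+\rho e_1)$. Set
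$$
M_i=\tfrac12D_i^{-1}\Pi D_i^{-\top},\qquad B_i=\tfrac12D_i^{-1}\Pi(e_i-e_3).
$$
Since $D_i=I+O(\rho)$, these systems have the form (1). We have $B_3=0$ and $|B_2|=1/\sqrt2+O(\rho)$.

Put $s=D_iz$ and $s'=D_iz'$, and define
$$
N_i=\tau^2\big[(e_1-e_i)(e_1-e_i)^\top+e_1e_1^\top\big].
$$
Using $D_ie_1=e_1$ and $D_i^{-\top}e_1=e_1-\rho e_i$, we obtain
$$
\begin{gathered}
D_iD_i^\top+N_i=I+(2+\rho)\tau^2e_1e_1^\top,\qquad \operatorname{Cov}(s,a)=e_1,\qquad\operatorname{Var}(a)=1+\rho,\\
\operatorname{Cov}(s',s)=\tfrac12\Pi,\qquad\operatorname{Cov}(s',a)=\tfrac12\Pi(e_1-\rho e_3).
\end{gathered}
\tag{2}
$$
Thus, for independent $\nu,\nu'\sim\mathcal N(0,N_i)$, the Gaussian vector $(s+\nu,a,s'+\nu')$ has the same law for both $i$.

**Step 2: The observation maps.** Take the field of Lemma 2, with each coefficient clipped to $[-\sqrt{8dL},\sqrt{8dL}]$. Let $\ell=(C_1\sqrt{\rho L})^{1/\beta}$, and put
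$$
u_2(y)=\tau(\partial_3\psi)(y/\ell),\qquad u_3(y)=\tau(\partial_2\psi)(y/\ell),
$$
$$
\Psi_i(y)=y+u_i(y)e_i,\qquad G(y)=y+(u_2(y)+u_3(y))e_1,\qquad g_i=G\circ\Psi_i^{-1}\circ D_i .
$$
For a large constant $C_1$ we have $|u_i|\le C\sqrt{\rho L}\le\ell/2$. The derivatives of $u_i$ of orders $1,\dots,\beta$ are at most $C/C_1$. Hence $G$ and $\Psi_i$ are diffeomorphisms. The chain rule gives Assumption 2 and the stated derivative bounds for $g_i$.

Because mixed partial derivatives commute,
$$
\det\nabla\Psi_2(y)=\det\nabla\Psi_3(y)=1+\frac\tau\ell(\partial_2\partial_3\psi)(y/\ell)=:J(y).
$$
Let $f_i$ be the Gaussian density of $(s,a,s')$. Given $\omega$, a transition has density
$$
p^i_\omega(x,a,x')=f_i\big(\Psi_i(y),a,\Psi_i(y')\big)\,\frac{J(y)J(y')}{\det\nabla G(y)\,\det\nabla G(y')},
\tag{3}
$$
where $y=G^{-1}(x)$ and $y'=G^{-1}(x')$. The fraction does not depend on $i$.

We apply Lemma 1 to $p^2_\omega$ and $p^3_\omega$, with $\delta=C\sqrt\rho\,L$ and $\kappa=C\ell^d$. Since $d\ge3$, we have $\rho^d=o(\delta\kappa)$.

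**Step 3: Conditions 1 and 2.** Call two transitions related if an observation of one is within sup-distance $6\ell$ of an observation of the other. The density (3) depends only on coefficients $\omega_j$ for which $\ell j$ is within sup-distance $3\ell$ of $x$ or $x'$. This gives condition 1.

The observations have uniformly bounded densities, so each related set has mass at most $C\ell^d$. Let
$$
\Omega=\big\{|x|,|x'|\le C_2\sqrt L,\ \ |a-x_1|\le C_2\sqrt{\rho L}\big\}.
$$
We have $a-x_1=\eta-\rho s_i-u_2(y)-u_3(y)$. For large $C_2$, Gaussian tail bounds give $p^i_\omega(\Omega^c)\le\rho^d$. This proves condition 2.

**Step 4: Condition 3.** Write $\varphi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. With $\eta=a-s_1+\rho s_i$,
$$
f_i(s,a,s')=\varphi_{D_iD_i^\top}(s)\,\varphi_\rho(\eta)\,\varphi_{W_i}\big(s'-D_iM_iD_i^{-1}s-D_iB_i\eta\big),
$$
where $W_i=\frac34I+O(\rho)$.

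Evaluate this at $s=\Psi_i(y)$ and $s'=\Psi_i(y')$ for a point of $\Omega$. The quantities $|s-y|$, $|s'-y'|$ and $|a-y_1|$ are $O(\sqrt{\rho L})$. Since $s_1=y_1$ exactly, $\eta=a-y_1+O(\rho\sqrt L)$. Consequently
$$
\log f_i=\log\Big[\varphi_I(y)\,\varphi_\rho(a-y_1)\,\varphi_{3I/4}\big(y'-\tfrac12\Pi y\big)\Big]+O(\sqrt\rho\,L).
$$
The main term does not depend on $i$, so (3) gives condition 3.

**Step 5: Condition 4.** The set $\{|x-x'|_\infty\le6\ell\}$ has mass $O(\ell^d)$, because $g_i$ is bi-Lipschitz and $z-z'$ has a bounded density. By Step 4, its contribution to condition 4 is $O(\delta\ell^d)$.

Let $\phi$ vanish on this set and satisfy $|\phi|\le1$. By (3),
$$
\mathbb E\!\int\phi\,p^i_\omega=\int\mathbb E\Big[\phi\big(G(y),a,G(y')\big)f_i\big(\Psi_i(y),a,\Psi_i(y')\big)J(y)J(y')\Big]\,dy\,da\,dy'. \tag{4}
$$
The integrand vanishes unless $|y-y'|_\infty>4\ell$, and then $y$ and $y'$ involve disjoint sets of coefficients. We may therefore evaluate all primed quantities with an independent copy of the field.

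Next, remove the clipping inside (4). For fixed $y,y'$, at most $2\cdot4^d$ coefficients matter, so the integrand changes with probability $O(\rho^{4d})$. Also
$$
\int f_i(s,a,s')\,da\le Ce^{-c|s|^2-c|s'|^2}.
$$
With or without clipping, $u_i(y)$ and $J(y)$ are uniformly sub-Gaussian. By Cauchy–Schwarz, (4) changes by at most
$$
C\rho^{2d}\int e^{-c|y|^2-c|y'|^2}dy\,dy'=O(\rho^{2d}).
$$

Lemma 2 now applies. The factor $J(y)J(y')$ has mean one and is independent of the four displacements. These are independent $\mathcal N(0,\tau^2)$ variables, whatever $y,y'$ are. Drop that factor, condition on four such variables, and translate the integration variables. Since
$$
G(y)-\Psi_i(y)=u_i(e_1-e_i)+u_{5-i}\,e_1
$$
has covariance $N_i$, the integral becomes $\mathbb E\phi(s+\nu,a,s'+\nu')$. By (2), this does not depend on $i$. Condition 4 follows once the constant in $\kappa$ is large enough.

**Step 6: Conclusion.** For the stated $n$ we have $n\kappa=o(1)$, because $d>2\beta$. Lemma 1 bounds the total variation by
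$$
Cn\sqrt\rho\,L\,(\rho L)^{d/(4\beta)},
$$
which is at most $1/10$ when $c$ is small. ∎

## B Proof of Theorem 2

**Lemma 3 (Pilot encoder).** *For each $\alpha>0$ there is a number of independent transitions, not depending on $\rho$, from which one can compute a $\Lambda$-Lipschitz $\hat h$ and matrices $\hat M,\hat K$ with the following property. With probability at least $0.99$, some orthogonal $Q$ satisfies*
$$
\big(\mathbb E|\hat h(g(z))-Qz|^2\big)^{1/2}+\|\hat M-QMQ^\top\|+\|\hat K-KQ^\top\|\le\alpha .
$$

*Proof.* Consider all worlds satisfying Assumptions 1 and 2 with $\rho=0$. By Arzelà–Ascoli they form a compact set, with locally uniform convergence for $g$. The law of a transition depends continuously on the world in the bounded-Lipschitz metric.

We use the spectral argument of Zhang et al. (2026). The law of a transition determines the operator
$$
\phi\mapsto\mathbb E\big[\mathbb E[\phi(x')\mid x,a]\mid x'\big].
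$$
Two conditionally independent latent successors have cross-covariance $R$. By Mehler's formula, the eigenfunctions are Hermite products in an eigenbasis of $R$, with eigenvalues $\prod_l\lambda_l(R)^{k_l}$. Since $\gamma_{\rm rep}>0$, the top $d$ nonconstant eigenfunctions span the coordinates of $g^{-1}$. Two worlds with the same law therefore satisfy, for some orthogonal $Q$,
$$
\tilde g(Qz)=g(z),\qquad\tilde M=QMQ^\top,\qquad\tilde K=KQ^\top .
$$

By compactness, there is $t>0$ such that laws within distance $t$ make these identities hold up to total error $\alpha/\Lambda$. The first error is measured in Gaussian $L^2$. The family of laws is tight, so empirical laws converge uniformly over it.

From a finite $t/4$-net of laws, select the one nearest the empirical law, and take $\tilde g,\hat M,\hat K$ from its world. With enough samples, it is within $t$ of the truth with probability $0.99$. Let $\hat h$ be a Kirszbraun extension of $\tilde g^{-1}$. Then $|\hat h(g(z))-Qz|\le\Lambda|g(z)-\tilde g(Qz)|$. ∎

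*Proof of Theorem 2.* Run Lemma 3 on a separate sample with a small constant $\alpha$, and condition on success. Constants in $O(\alpha)$ will not depend on $\alpha$. Put $f=\hat h\circ g$, which is $\Lambda^2$-Lipschitz. It suffices to find $\hat B=QB+O(\alpha)$, since we can then set $\hat A=\hat M-\hat B\hat K$.

**Finding pairs.** Let $r=\sqrt{\alpha\rho}$. Among transitions with $|x_i|\le2\Lambda$, choose a largest collection of disjoint pairs with $|x_i-x_j|\le r$. The choice uses only current observations. Let $N$ be the number of pairs.

Divide the latent cube $[0,d^{-1/2}]^d$ into $q$ equal cubes, where $q$ is the least $d$th power exceeding $\max\{n,(\Lambda/r)^d\}$. Each cube has probability between $c/q$ and $1/q$. It therefore contains at least two states with probability at least $cn^2/q^2$, and then supplies an eligible pair. These events are pairwise negatively correlated, since multinomial counts are negatively associated (Joag-Dev and Proschan 1983). Chebyshev's inequality gives
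$$
N\ge c\min\{n,n^2r^d\}
$$
with probability $0.99$, once the right side is large. Thus $N\ge1/(\alpha^2\rho)$ when $n\ge C_\alpha\rho^{-\max\{1,(d+2)/4\}}$.

**Regressing differences.** Let $\Delta z$, $\Delta a$ and $\Delta f$ be the within-pair differences of $z$, $a$ and $f(z')$. Define
$$
U=\frac1N\sum\Delta f\,\Delta a^\top,\qquad V=\frac1N\sum\Delta a\,\Delta a^\top,\qquad\hat B=UV^{-1}.
$$
Condition on all current states. The pairs are then independent, with $|z_i|\le3\Lambda^2$ and $|\Delta z|\le\Lambda r$.

Given $z$, the successor has law $\mathcal N(Mz,\Sigma)$, where $\Sigma=I-MM^\top$. We have $I/\Lambda\preceq\Sigma\preceq I$, because $1-\lambda_{\max}(R)\ge\gamma_{\rm rep}$. Let $\bar J(z)=\mathbb E[\nabla f(z')\mid z]$. Gaussian integration by parts gives
$$
\bar J(z)-Q=\mathbb E\big[(f(z')-Qz')(z'-Mz)^\top\mid z\big]\Sigma^{-1}=O(\alpha)
$$
for $|z|\le3\Lambda^2$. The last bound is Cauchy–Schwarz under $\mathcal N(0,I)$, since the conditional density ratio times $|z'-Mz|$ has bounded $L^2$ norm.

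Similarly, $\mathbb E[f(z')\eta^\top\mid z]=\bar J(z)BS$. We also have $\Delta a=K\Delta z+\eta_i-\eta_j$ and $|\mathbb E\Delta f|\le Cr$. Hence
$$
\mathbb E[\Delta f\,\Delta a^\top]S^{-1}=(\bar J(z_i)+\bar J(z_j))B+O(r^2/\rho)=2QB+O(\alpha),
$$
$$
\mathbb E[\Delta a\,\Delta a^\top]S^{-1}=2I+O(\alpha).
$$
The fourth moments of $\Delta f$, $\Delta a$ and $\sqrt\rho\,S^{-1}\Delta a$ are bounded. So the entries of $US^{-1}$ and $VS^{-1}$ have variance $O(1/(N\rho))=O(\alpha^2)$. With probability $0.99$,
$$
\hat B=(US^{-1})(VS^{-1})^{-1}=QB+O(\alpha).\qquad∎
$$

## C Proof of Theorem 3

**Lemma 4 (Gaussian perturbation).** *Let $\omega$ be a standard Gaussian vector, and let $\Sigma=\Phi\Phi^\top\succ0$. For a universal constant $C$,*
$$
\mathrm{TV}(v+\Phi\omega,\ \tilde v+\tilde\Phi\omega)\le C|\Sigma^{-1/2}(\tilde v-v)|+C\|\Sigma^{-1/2}(\tilde\Phi-\Phi)\|_F .
$$

*Proof.* Call the Frobenius norm $t$. We may assume $t\le1/10$. After whitening by $\Sigma^{-1/2}$, the two covariances differ by at most $2t+t^2$ in Frobenius norm. Apply the formula for Gaussian relative entropy and Pinsker's inequality. ∎

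*Proof of Theorem 3(a).* In (1), take $M=\Pi/2$ and compare $B=0$ with $B=e_1$. The state sequence has the same law in both systems, with innovations $\nu_t=z_{t+1}-Mz_t\sim\mathcal N(0,\frac34I)$.

When $B=0$, the exploration noise is independent of the states. When $B=e_1$, Gaussian regression gives
$$
\eta_t=\rho\theta_t+\eta_t',\qquad\theta_t=\tfrac43\langle e_1,\nu_t\rangle . \tag{5}
$$
Here the $\eta_t'\sim\mathcal N(0,\rho-\frac43\rho^2)$ are independent of each other and of all states. With $g=\mathrm{id}$, the relative entropy between the data laws is therefore $O(n\rho)$. This proves the first claim.

Now let $d\ge3$ and $n\le c\rho^{-2d/(d+2)}L^{-3}$.

**Step 1: Moving the states.** Under $B=e_1$, put $\tilde z_t=z_t+\rho\theta_te_1$, with $\theta_t=0$ at the last state of each trajectory. Then $a_t=\langle e_1,\tilde z_t\rangle+\eta_t'$.

Stack all $N\le2n$ states into one vector $\mathbf z$. Its covariance has spectrum in $[1/3,3]$, since $\Pi^{-t}z_t$ has independent autoregressive coordinates with coefficient $1/2$. Moreover $\tilde{\mathbf z}=(I+\rho Y)\mathbf z$ for a matrix $Y$ with $\|Y\|\le2$. Apply Lemma 4 to $(\tilde{\mathbf z},\eta')$. It shows that the law of $(\tilde{\mathbf z},\mathbf a)$ is within $C\rho\sqrt n=o(1)$ of the law of $(\mathbf z,\mathbf a)$ under $B=0$.

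It remains to find a random $g$, used under both hypotheses, that hides the move from $\mathbf z$ to $\tilde{\mathbf z}$.

**Step 2: The observation map.** Let $b_0$ be smooth, supported in $(-1,1)^d$, and equal to one on $[-\frac12,\frac12]^d$. Put $k_0=\lceil\log_2(4/\rho^2)\rceil$ and $\sigma=c_1L^{-3/2}$, and define
$$
g(z)=z+\sigma\sum_{k=0}^{k_0}2^{-k}\sum_{j\in\mathbb Z^d}\omega_{k,j}\,b_0(2^kz-j).
$$
The $\omega_{k,j}$ are independent standard Gaussian vectors, with entries clipped at $\pm3\sqrt L$. For a small constant $c_1$, we have $\|\nabla g-I\|\le1/10$ and $|g(0)|\le1$.

Only $O(nL)$ coefficients affect the values of $g$ at the states and the moved states. Removing the clipping changes these values with probability $O(nL\rho^{9/2})=o(1)$. We may therefore treat the coefficients as Gaussian.

**Step 3: Hiding the move.** Number the states $z^1,\dots,z^N$, and let
$$
r_i=\min\Big\{1,\ \min_{j\ne i}|z^i-z^j|_\infty\Big\}.
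$$
Each difference $z^i-z^j$ has a uniformly bounded density, so $\Pr(r_i\le t)\le Cnt^d$ for $t<1$. This has two consequences. First, all $r_i\ge\rho^2$ except with probability $O(n^2\rho^{2d})=o(1)$. Second, $\mathbb Er_i^{-5/2}\le Cn^{5/(2d)}$ because $d\ge3$. Hölder's inequality then gives
$$
\mathbb E\sum_i\theta_i^2/r_i^2\le Cn^{1+2/d}. \tag{6}
$$

Condition on the states and actions, with all $r_i\ge\rho^2$. Write
$$
(g(z^i))_i=\mathbf z+\Phi\omega,\qquad(g(\tilde z^i))_i=\tilde{\mathbf z}+\tilde\Phi\omega .
$$
For each $i$, choose $k\le k_0$ with $r_i/4<2^{-k}\le r_i/2$. Some bump at level $k$ equals one at $z^i$ and vanishes at every other state. Keeping only these columns of $\Phi$ shows that
$$
\Phi\Phi^\top\succeq\frac{\sigma^2}{16}\operatorname{diag}(r_i^2)\otimes I_d .
$$
The $i$th block row of $\tilde\Phi-\Phi$ has Frobenius norm at most $C\sigma\sqrt L\,\rho|\theta_i|$. By Lemma 4, the conditional total variation is at most
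$$
C\sigma^{-1}\rho\Big(\sum_i\theta_i^2/r_i^2\Big)^{1/2}.
$$
By (6), its expectation is at most $CL^{3/2}\rho\,n^{(d+2)/(2d)}=o(1)$. Together with Step 1, this shows that the two data laws are within $1/10$. ∎

*Proof of Theorem 3(b).* For $d\le2$, apply Theorem 2 to one transition from each trajectory.

Let $d\ge3$. From each trajectory keep one window $(a_-,x_0,a_0,a_+)$. Obtain $\hat h,\hat M,\hat K,Q$ from Lemma 3 on separate trajectories, and put $f=\hat h\circ g$. Split the remaining windows into a reference half and an estimation half, each of size at least $cn$. As before, it suffices to estimate $QB$ within $O(\alpha)$.

**Step 1: An action residual.** For a new window, let $(x_*,a_*)$ be the central observation and action of the reference window whose central observation is nearest to $x_0$. Define
$$
\hat\eta=a_0-a_*=\eta_0+e(z_0),\qquad e(z_0)=K(z_0-z_*)-\eta_* .
$$
Given the reference sample, $e$ is a fixed function. By Assumption 2, $|z_0-z_*|$ is at most $\Lambda^2$ times the latent nearest-neighbor distance $r(z_0)$.

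For $t\le|z|+1$, the ball of radius $t$ about $z$ has Gaussian mass at least $ct^d\varphi_I(z)$. Indeed, if $|z|\ge1$, it contains a ball of radius $t/2$ whose points have norm at most $|z|$. If $|z|<1$, all its points have norm at most $3$. Hence $\Pr(r(z)>t)\le\exp(-cnt^d\varphi_I(z))$ in this range, and
$$
\mathbb E\min\{r(z_0),|z_0|+1\}^2\le Cn^{-2/d}\int\varphi_I^{\,1-2/d}\le Cn^{-2/d}.
$$
Except with probability $e^{-cn}$, some reference state lies in the unit ball, and then $r(z)\le|z|+1$ for all $z$.

The neighbor is selected from central states alone, so $\eta_*\sim\mathcal N(0,S)$ unconditionally. By Markov's inequality, with probability $0.99$ over the reference sample,
$$
\mathbb E|S^{-1}e(z_0)|^2+\mathbb E|S^{-1}\eta_0|^2\le Cv_n^2,\qquad v_n^2:=\rho^{-1}+\rho^{-2}n^{-2/d}. \tag{7}
$$
Condition on this event.

**Step 2: An instrument.** Put $\bar a=(a_0,a_+)$ and define
$$
C_-=\mathbb E[a_-f(z_0)^\top],\qquad C_+=\mathbb E[\bar af(z_0)^\top],\qquad\Gamma=C_+C_-^\dagger,\qquad w=\bar a-\Gamma a_- .
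$$
Let $E=\mathbb E[f(z)z^\top]=Q+O(\alpha)$. The actions and $z_0$ are jointly Gaussian, so
$$
\mathbb E[a_tf(z_0)^\top]=\operatorname{Cov}(a_t,z_0)E^\top .
$$
By Assumption 3, $C_-$ has least singular value at least $1/(2\Lambda)$. Thus $\Gamma C_-=C_+$, and since $E$ is invertible, $\operatorname{Cov}(w,z_0)=0$. The centered Gaussian vector $w$ is therefore independent of $z_0$, and hence of $e(z_0)$.

Past actions are independent of $\eta_0$, while $\operatorname{Cov}(a_j,\eta_0)=KM^{j-1}BS$ for $j\ge1$. This gives the exact identity
$$
\mathbb E[w\hat\eta^\top]S^{-1}=\begin{pmatrix}I\\ \mathcal KB\end{pmatrix}. \tag{8}
$$
Independence, Gaussian fourth moments and (7) also give $\mathbb E\|w\hat\eta^\top S^{-1}\|_F^2\le Cv_n^2$.

**Step 3: Estimation.** On the estimation half, replace $C_\pm$ by sample averages. This gives $\hat\Gamma=\Gamma+O(n^{-1/2})$ with probability $0.99$. Let $V$ and $U$ be the top $m$ rows and the remaining rows of the sample average of $(\bar a-\hat\Gamma a_-)\hat\eta^\top$.

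By (7), Cauchy–Schwarz and Markov's inequality, the sample average of $a_-\hat\eta^\top S^{-1}$ is $O(v_n)$ with probability $0.99$. Combining this with (8) and Chebyshev's inequality, with probability $0.97$,
$$
VS^{-1}=I+O(v_n/\sqrt n),\qquad US^{-1}=\mathcal KB+O(v_n/\sqrt n).
$$
For $n\ge C_\alpha\rho^{-2d/(d+2)}$ we have $v_n/\sqrt n\le\alpha$. Build $\hat{\mathcal K}=\mathcal KQ^\top+O(\alpha)$ from $\hat K$ and $\hat M$. By Assumption 3,
$$
\hat B:=\hat{\mathcal K}^\dagger UV^{-1}=QB+O(\alpha).\qquad∎
$$

*Proof of Corollary 1.* Let $(x,a)$ be uniform on $[-1,1]^{d+m}$, and define the seminorm
$$
\|\phi\|_*=\big(\mathbb E|\phi(x,a)-\mathbb E[\phi(x,a)\mid x]|^2\big)^{1/2},
$$
taken to be infinite if $\phi$ is not square-integrable. For every orthogonal $Q$, the true response $Q(Ag^{-1}(x)+Ba)$ has seminorm $\|B\|_F/\sqrt3$. This is zero under one prior of the hard pair and at least $1/(2\sqrt3)$ under the other.

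In every hard world, the density of $(g(z),a_{\rm cf})$ is bounded below on the cube. A counterfactual error below a small constant therefore puts $\|\hat F(\hat h(\cdot),\cdot)\|_*$ within $0.1$ of the true value. Comparing this seminorm with $0.15$ then reveals the prior.

Every test between the two priors has error probabilities summing to at least $0.9$. So under one prior, and hence in some world, the counterfactual error is at least that constant with probability at least $0.4$. ∎
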